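# A Short Convergence Proof for the Sequential NCP Algorithm and Scholtes's Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su's sequential nonlinear complementarity (SNCP) algorithm treats an equilibrium problem with equilibrium constraints by applying Scholtes's regularization to all players at once. For twice continuously differentiable data, Su showed that the limit of iterates satisfying second-order necessary conditions is B-stationary, provided that MPEC-LICQ and upper-level strict complementarity hold there for each player. We give a short, self-contained proof of this theorem and of the underlying theorem on regularization with smoothly perturbed data. The proof uses two identities and one right inverse.

## 1 Introduction

An *equilibrium problem with equilibrium constraints* (EPEC) asks for a Nash equilibrium among players who each solve a *mathematical program with equilibrium constraints* (MPEC). Su [10] relaxes each condition $G_iH_i=0$ to $G_iH_i\le t$, solves the players' joint KKT system, and lets $t$ tend to zero. His main result [10, Theorem 4.4] states that the limit is B-stationary under a linear independence condition (MPEC-LICQ), second-order necessary conditions, and upper-level strict complementarity (ULSC). The difficulty lies in [10, Theorem 3.3], which extends the convergence theory of Scholtes [9] to data that vary along the sequence.

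Su's proof follows that of Scholtes. Related arguments were given for smoothing methods by Fukushima and Pang [2] and by Wang and Biegler [11], and for penalty methods by Hu and Ralph [5]. For fixed data, Hoheisel, Kanzow and Schwartz [3] prove the first-order part of Scholtes's theorem under a weaker constraint qualification, which we do not consider here. Lämmel and Shikhman [6] refine the second-order part under nondegeneracy assumptions, starting from Scholtes's results on constraint qualifications and multipliers.

We keep two ideas from this literature. One is to combine the multipliers of the relaxed problem into MPEC multipliers, which converge by linear independence [9]; see also [1, 3]. The other is to test the second-order condition along the hyperbola $G_jH_j=t$ [2, 9]. The simplification comes from two changes.

- We split the product constraint into its two factors only for pairs with $G_i=H_i=0$ at the limit. The other product constraints behave like ordinary constraints (compare the discussion in [6, Section 1]), so we leave them intact. A single right inverse then produces both the multipliers and the test direction.
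- We express the product of two MPEC multipliers through an identity involving $\gamma^2t$, where $\gamma$ is the multiplier of the product constraint. The identity gives C-stationarity at once. The second-order condition bounds $\gamma^3t$, so $\gamma^2t\to0$, and the same identity gives M-stationarity.

Section 2 collects the definitions. Section 3 proves the regularization theorem, and Section 4 deduces the EPEC theorem. Section 5 compares the proofs and gives three examples. No cited result is used in any proof.

On notation: $(u,v)$ is the column vector obtained by stacking $u$ and $v$, $u\circ v$ is the componentwise product, and $u_D$ is the subvector indexed by $D$. Gradients of scalar functions are columns, and $\nabla g$ is the Jacobian when $g$ is vector valued. We never differentiate with respect to parameters. Equality constraints always count as active.

## 2 Preliminaries on MPECs

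Consider the problem

$$\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& g(x)\le0,\quad h(x)=0,\quad 0\le G(x)\perp H(x)\ge0,\end{array}\tag{1}$$

with twice continuously differentiable data on $R^n$. Fix a feasible point $\bar x$, and evaluate all functions in this section at $\bar x$. The set of *degenerate* pairs is

$$D=\{i\mid G_i(\bar x)=H_i(\bar x)=0\}.$$

The following notions are standard [8, 9].

**Definition 2.1.** *MPEC-LICQ* holds at $\bar x$ if the gradients of those components of $g,h,G,H$ that vanish at $\bar x$ are linearly independent.

**Definition 2.2.** The point $\bar x$ is *weakly stationary* if there are multipliers $(\bar\lambda,\bar\mu,\bar u,\bar v)$ with

$$\begin{gathered}\nabla f+\nabla g^{\mathrm T}\bar\lambda+\nabla h^{\mathrm T}\bar\mu-\nabla G^{\mathrm T}\bar u-\nabla H^{\mathrm T}\bar v=0,\\ \bar\lambda\ge0,\qquad \bar\lambda\circ g=0,\qquad \bar u\circ G=0,\qquad \bar v\circ H=0.\end{gathered}\tag{2}$$

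It has the following further properties if the multipliers can be chosen so that, for every $i\in D$, the stated condition holds:

(a) *C-stationarity*: $\bar u_i\bar v_i\ge0$;

(b) *M-stationarity*: either $\bar u_i\bar v_i=0$, or $\bar u_i>0$ and $\bar v_i>0$;

(c) *strong stationarity*: $\bar u_i\ge0$ and $\bar v_i\ge0$;

(d) *ULSC*: $\bar u_i\bar v_i\ne0$.

Under MPEC-LICQ, system (2) has at most one solution.

**Definition 2.3.** The point $\bar x$ is *B-stationary* if $\nabla f^{\mathrm T}d\ge0$ for every $d$ satisfying

$$\begin{gathered}\nabla g_i^{\mathrm T}d\le0\ \text{ if } g_i=0,\qquad \nabla h\,d=0,\\ \nabla G_i^{\mathrm T}d=0\ \text{ if } H_i>0,\qquad \nabla H_i^{\mathrm T}d=0\ \text{ if } G_i>0,\\ 0\le\nabla G_i^{\mathrm T}d\perp\nabla H_i^{\mathrm T}d\ge0\ \text{ if } i\in D.\end{gathered}\tag{3}$$

Equivalently, $d=0$ is a local solution of the problem obtained by linearizing all the functions in (1). This is the sense in which [10, Definition 2.2] must be read; see Example 5.3.

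## 3 Scholtes's Regularization with Perturbed Data

Let the data depend on a parameter $a$, and let (1) be the problem for $a=\bar a$. The separate parameters that [10] assigns to the five functions can be stacked into $a$. For $t>0$, the problem $\mathrm{Reg}(t,a)$ is

$$\begin{array}{ll}\text{minimize}& f(x;a)\\ \text{subject to}& g(x;a)\le0,\quad h(x;a)=0,\\ & G_i(x;a)\ge0,\quad H_i(x;a)\ge0,\quad G_i(x;a)H_i(x;a)\le t\quad\text{for all } i.\end{array}\tag{4}$$

Its Lagrangian is

$$L=f+\lambda^{\mathrm T}g+\mu^{\mathrm T}h-\alpha^{\mathrm T}G-\beta^{\mathrm T}H+\sum_i\gamma_i(G_iH_i-t).$$

A feasible point is *stationary* if there are multipliers with

$$\begin{gathered}\nabla L=0,\qquad \lambda,\alpha,\beta,\gamma\ge0,\qquad \lambda\circ g=0,\\ \alpha_iG_i=\beta_iH_i=\gamma_i(G_iH_i-t)=0\quad\text{for all } i.\end{gathered}\tag{5}$$

It satisfies the *second-order condition* if, for some such multipliers, $d^{\mathrm T}\nabla^2L\,d\ge0$ whenever $d$ is orthogonal to the gradients of all active constraints. These directions are critical, so the usual second-order necessary conditions imply this one.

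We study sequences $(x_\nu,a_\nu)\to(\bar x,\bar a)$ along which every scalar component $F$ of $f,g,h,G,H$ satisfies

$$F(x_\nu;a_\nu)\to F(\bar x;\bar a),\qquad \nabla F(x_\nu;a_\nu)\to\nabla F(\bar x;\bar a),\qquad \nabla^2F(x_\nu;a_\nu)=O(1).\tag{6}$$

This is automatic when the data and their first two derivatives in $x$ are jointly continuous in $(x,a)$. The proof in [10] uses (6) without listing it as a hypothesis, and Example 5.2 shows that the Hessian bound cannot be omitted. If $x_\nu$ is feasible for $\mathrm{Reg}(t_\nu,a_\nu)$ and $t_\nu\to0$, then (6) makes $\bar x$ feasible for (1).

**Theorem 3.1** ([10, Theorem 3.3]; [9] for fixed data). *Let $0<t_\nu\to0$, and let $x_\nu$ be stationary for $\mathrm{Reg}(t_\nu,a_\nu)$. Assume that $(x_\nu,a_\nu)\to(\bar x,\bar a)$, that (6) holds, and that MPEC-LICQ holds at $\bar x$.*

*(i) The point $\bar x$ is C-stationary for (1).*

*(ii) If every $x_\nu$ satisfies the second-order condition, then $\bar x$ is M-stationary.*

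*(iii) If in addition ULSC holds at $\bar x$, then $\bar x$ is strongly stationary and B-stationary.*

**Proof.** Pass to a subsequence along which the active set of (4) is constant. We drop the index $\nu$. Functions without arguments are evaluated at $(x_\nu;a_\nu)$, and unbarred multipliers are those of $x_\nu$. In (ii) and (iii) we take the multipliers from the second-order condition. Put

$$u=\alpha-\gamma\circ H,\qquad v=\beta-\gamma\circ G.$$

Multiplying out and using (5) gives, for every $i$,

$$u_iG_i=v_iH_i=-\gamma_it,\tag{7}$$

$$u_iv_i=\alpha_i\beta_i+\gamma_i^2t.\tag{8}$$

Let $c$ list the active constraints of (4) that do not come from a pair in $D$, signed as in $L$, and let $\eta$ list their multipliers. Set

$$\Phi=(c,\,G_D,\,H_D),\qquad J=\nabla\Phi,\qquad z=(\eta,\,-u_D,\,-v_D).$$

By the product rule,

$$\nabla L=\nabla f+J^{\mathrm T}z,\qquad d^{\mathrm T}\nabla^2L\,d=d^{\mathrm T}Qd+2\sum_{i\in D}\gamma_i(\nabla G_i^{\mathrm T}d)(\nabla H_i^{\mathrm T}d),\tag{9}$$

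where $Q=\nabla^2f+\sum_rz_r\nabla^2\Phi_r$.

Consider a pair $i\notin D$, say with $G_i(\bar x)=0<H_i(\bar x)$. It contributes at most one entry to $c$, because $H_i\ge0$ is inactive and $G_i=0$ excludes $G_iH_i=t$. The gradient of that entry is $-\nabla G_i$ or $H_i\nabla G_i+G_i\nabla H_i$, so it tends to a nonzero multiple of $\nabla G_i(\bar x)$. The remaining entries of $\Phi$ are components of $g,h,G_D,H_D$ that vanish at $\bar x$. By MPEC-LICQ, $J$ therefore tends to a matrix with independent rows. Hence the right inverse

$$R=J^{\mathrm T}(JJ^{\mathrm T})^{-1}$$

exists for large $\nu$ and converges.

(i) Since $\nabla L=0$, the vector $z=-R^{\mathrm T}\nabla f$ converges. Every multiplier that does not belong to a pair in $D$ is zero or an entry of $\eta$, so it converges too. Thus $(\lambda,\mu,u,v)$ has a limit $(\bar\lambda,\bar\mu,\bar u,\bar v)$. Passing to the limit in (5), and in (7) for $i\notin D$, gives (2). By (8), $\bar u_i\bar v_i\ge0$ for all $i$.

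(ii) Fix $j\in D$. We show that $\gamma_j^3t$ is bounded. Only the terms with $\gamma_j>0$ matter. For these, $G_jH_j=t$, so the constraints $G_j\ge0$ and $H_j\ge0$ are inactive and $\alpha_j=\beta_j=0$.

Let $w$ have the entries $v_j$ and $-u_j$ in the positions of $G_j$ and $H_j$ in $\Phi$, and zeros elsewhere. Then $d=Rw$ is bounded and $Jd=w$. By (7),

$$\nabla(G_jH_j)^{\mathrm T}d=H_jv_j-G_ju_j=0.$$

The gradient of any other active constraint is a combination of rows of $J$ at which $w$ is zero, so it is also orthogonal to $d$. The second-order condition, (9) and (8) now give

$$0\le d^{\mathrm T}Qd-2\gamma_ju_jv_j=d^{\mathrm T}Qd-2\gamma_j^3t.\tag{10}$$

The matrix $Q$ is bounded by (6) and the convergence of $z$. Hence $\gamma_j^3t$ is bounded.

It follows that $\gamma_j^2t=(\gamma_j^3t)^{2/3}t^{1/3}\to0$, and so $\alpha_j\beta_j\to\bar u_j\bar v_j$ by (8). If $\bar u_j\bar v_j\ne0$, then eventually $\alpha_j,\beta_j>0$. This forces $G_j=H_j=0$ and $(u_j,v_j)=(\alpha_j,\beta_j)$, so the nonzero limits $\bar u_j$ and $\bar v_j$ are positive. This is M-stationarity.

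(iii) The multipliers in (2) are unique, so ULSC and (ii) give $\bar u_i,\bar v_i>0$ for all $i\in D$. Thus $\bar x$ is strongly stationary. If $d$ satisfies (3), then (2) yields

$$\nabla f(\bar x)^{\mathrm T}d=-\bar\lambda^{\mathrm T}\nabla g(\bar x)d+\sum_{i\in D}\left[\bar u_i\nabla G_i(\bar x)^{\mathrm T}d+\bar v_i\nabla H_i(\bar x)^{\mathrm T}d\right]\ge0.\qquad\square$$

The proof also bounds the multipliers. Ralph and Wright [7] give related estimates for fixed data near a strongly stationary point that satisfies a second-order sufficient condition.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1(ii), the multipliers in the second-order condition satisfy $\gamma_\nu=O(t_\nu^{-1/3})$. Under those of Theorem 3.1(iii), all these multipliers are bounded.*

**Proof.** Apart from finitely many terms, the sequence splits into finitely many subsequences with constant active set. Along each of them, the multipliers not belonging to pairs in $D$ converge, and $\gamma_j^3t$ is bounded for $j\in D$. In case (iii) we found that eventually $G_j=H_j=0$ for $j\in D$. Then $\gamma_j=0$, and $(\alpha_j,\beta_j)=(u_j,v_j)$ converges. $\square$

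## 4 Equilibrium Problems with Equilibrium Constraints

### 4.1 Formulation and stationarity

There are $K$ players. Player $k$ controls $x^k$, the vector $y$ is shared, and $x^{-k}$ collects the decisions of the other players. With $x^{-k}$ held fixed, player $k$ solves

$$\begin{array}{ll}\text{minimize}_{(x^k,y)}& f^k(x^k,y;x^{-k})\\ \text{subject to}& g^k(x^k,y;x^{-k})\le0,\quad h^k(x^k,y;x^{-k})=0,\\ &0\le G(x^k,y;x^{-k})\perp H(x^k,y;x^{-k})\ge0.\end{array}\tag{11}$$

We call this problem $\mathrm{MPEC}^k(x^{-k})$. As in [10], all data are twice continuously differentiable in $(x,y)$, where $x=(x^1,\dots,x^K)$.

**Definition 4.1** ([4, 10]). A point $(\bar x,\bar y)$ is *B-stationary* (*strongly stationary*) for the EPEC if, for every $k$, the point $(\bar x^k,\bar y)$ has that property for $\mathrm{MPEC}^k(\bar x^{-k})$.

### 4.2 The sequential NCP method

Let $\mathrm{Reg}^k(t,x^{-k})$ be the regularization (4) of (11). The feasibility and stationarity conditions of these $K$ problems together form a mixed nonlinear complementarity problem, $\mathrm{NCP}(t)$. The SNCP algorithm solves $\mathrm{NCP}(t_\nu)$ for a positive sequence $t_\nu\to0$.

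**Theorem 4.2** ([10, Theorem 4.4]). *Let $0<t_\nu\to0$, and let $(x_\nu,y_\nu)$ solve $\mathrm{NCP}(t_\nu)$ and converge to $(\bar x,\bar y)$. Assume, for each $k$, that*

*(a) every $(x^k_\nu,y_\nu)$ satisfies the second-order condition for $\mathrm{Reg}^k(t_\nu,x_\nu^{-k})$;*

*(b) MPEC-LICQ and ULSC hold at $(\bar x^k,\bar y)$ for $\mathrm{MPEC}^k(\bar x^{-k})$.*

*Then $(\bar x,\bar y)$ is strongly stationary and B-stationary for the EPEC.*

**Proof.** Fix $k$, and take $(x^k,y)$ as the variable and $a_\nu=x_\nu^{-k}$ as the parameter. The $k$-th block of $\mathrm{NCP}(t_\nu)$ says that $(x_\nu^k,y_\nu)$ is stationary for $\mathrm{Reg}^k(t_\nu,a_\nu)$. Condition (6) holds because the data are twice continuously differentiable in $(x,y)$. Theorem 3.1(iii) therefore applies to each player. $\square$

## 5 Comparison and Examples

The table sets our proof beside the proof in [10], which is Scholtes's argument adapted to perturbed data.

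| Task | Proof in [10] | Section 3 |
|---|---|---|
| LICQ for the relaxed problems | Two preliminary lemmas | Not needed |
| Convergence of multipliers | A seven-sum rearrangement and a matrix with six kinds of rows, some containing quotients of $G_i$ and $H_i$ | $z=-R^{\mathrm T}\nabla f$ |
| Signs of the limits | Cases according to which products are active infinitely often | Identity (8) |
| Test direction | A second matrix, Gale's theorem, and convergence of basic solutions and of $H_j/G_j$ | $d=Rw$ |
| Use of curvature | A contradiction from a divergent quotient | The bound (10) |

Leaving the nondegenerate products intact also settles a point that is passed over in [10]. When $G_i(\bar x)=0<H_i(\bar x)$, the direction used there satisfies $\nabla G_i^{\mathrm T}d=0$. If $G_iH_i\le t$ is active, its derivative along $d$ is then $G_i\nabla H_i^{\mathrm T}d$, which need not vanish. That direction may therefore need a correction before it is critical. In our proof this product is an entry of $c$, so $Jd=w$ gives exact tangency.

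In the following examples, $G=x_1$ and $H=x_2$ on $R^2$, there are no other constraints, and $s\to0^+$. MPEC-LICQ holds throughout. At the stated points only the product constraint is active, and $d$ spans its tangent line.

**Example 5.1** (The exponent in Corollary 3.2 is sharp). Let $f(x;a)=-x_1+2x_2^2-ax_2$, with $a=5s$ and $t=s^3$. The point $(s^2,s)$ is stationary with $\gamma=1/s=t^{-1/3}$. For $d=(s,-1)$ we have $d^{\mathrm T}\nabla^2L\,d=2$, so the second-order condition holds. The limit is the origin, with $(\bar u,\bar v)=(-1,0)$. It is M-stationary but not B-stationary, so ULSC cannot be dropped from Theorem 3.1(iii).

**Example 5.2** (The Hessian bound in (6) is needed). Let

$$f(x;a)=-x_1-x_2+a^3\left(1-\cos\frac{x_1-x_2}{a^2}\right),\qquad f(x;0)=-x_1-x_2.$$

Both $f$ and $\nabla f$ are jointly continuous, and $f$ is smooth in $x$. For $a=s$ and $t=s^2$, the point $(s,s)$ is stationary with $\gamma=1/s$. For $d=(1,-1)$ we have $d^{\mathrm T}\nabla^2L\,d=2/s>0$. Yet the limit has $\bar u=\bar v=-1$ and is not M-stationary.

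**Example 5.3** (B-stationarity must be read locally). Let $f(x)=-x_1+(x_2-1)^2$ and $t=2s(1-s)^2$. The point $x=(2s(1-s),\,1-s)$ is stationary with $\gamma=1/x_2$. For $d=(x_1,-x_2)$ and small $s$ we have $d^{\mathrm T}\nabla^2L\,d=2x_2^2-2x_1>0$. The limit $(0,1)$ has no degenerate pair, so all hypotheses of Theorem 3.1(iii) hold. However, the step $(1,-1)$ is feasible for the fully linearized problem and has objective value $-1$. The theorem would thus be false if B-stationarity required the zero step to solve that problem globally.

## 6 Conclusions

We have reproved Su's convergence theorem for the SNCP algorithm, together with all three parts of the perturbed regularization theorem, under the hypotheses used in [10]. MPEC-LICQ supplies a convergent right inverse, identity (8) gives C-stationarity, and the bound (10) gives M-stationarity. ULSC then gives B-stationarity. Without ULSC, the same argument shows that the multipliers of the product constraints are $O(t^{-1/3})$, and this order is attained for perturbed data.
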